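# Does the Replica σ Model Exist between the Integers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct the zero-dimensional Wigner–Dyson σ model for every real number $n$ of replicas and every Dyson index $\beta>0$. On a fixed space of compact and noncompact radial coordinates, the Virasoro constraints of the bosonic theory, read at real $n$, are satisfied by exactly one measure up to normalisation. This measure specialises to the bosonic and fermionic σ models and, at $n=0$ and rational $\beta$, to the integrals of Efetov and Ha. We prove that it gives the exact microscopic replica partition function of the circular $\beta$ ensemble at energies off the spectrum: for one energy at every real $n\neq0$, and for several energies at almost every total replica number. The replica limit commutes with the thermodynamic limit and returns all multipoint Green functions. Hard-edge ensembles are not treated.

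---

*Introduction.*—Replica field theories come in a bosonic version [1], with a noncompact target manifold, and a fermionic version [2], with a compact one. Both are derived for an integer number $n$ of replicas and then used near $n=0$, where the manifold has no meaning. Verbaarschot and Zirnbauer [3] showed that the straightforward continuation misses the two-level correlation function which supersymmetry [4] gives exactly. Saddle points that break replica symmetry recover its oscillations [5], but the continuation involved is uncontrolled [6].

Exact methods have done better. Kanzieper [7] reduced fermionic partition functions to Painlevé transcendents, and supersymmetric variants followed [8]. Osipov and Kanzieper [9] combined Virasoro constraints with the KP hierarchy to treat bosonic replicas. They recovered the chiral spectral density and conjectured that bosonic replicas are as reliable as fermionic ones in every random matrix model. Their passage to real $n$ is a postulate, and their method needs $\beta=2$. For the circular ensemble at $\beta=2$ and one energy, a Painlevé formula at noninteger exponents was later proved by Riemann–Hilbert analysis [10]. For other $\beta$, correlation functions are known from Jack polynomials when $\beta$ is rational [11], and from stochastic representations in general [12]. These works do not supply a replica σ model at noninteger $n$.

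This Letter supplies one by continuing the integration measure. We show that the Virasoro constraints determine a positive measure for every real $n$ (Theorem 1), that this measure computes the true ensemble average (Theorem 2), and that the replica limit is legitimate (Theorem 3). This establishes a precise form of the conjecture of Ref. [9] for the circular ensembles with any $\beta>0$. No integrable hierarchy is used.

Our main tool is the family of $z$-measures of Kerov, Borodin and Olshanski [13–15]. The idea that these continue the Laguerre ensemble in the number of particles belongs to that theory, as does their characterisation as stationary measures [16]. The Jack expansion of circular averages is also known [11,17], and we borrow a martingale comparison from Ref. [18]. What is new is the invariant measure of the curved σ model and the proof that it is the microscopic limit of the replica theory.

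*What bosonic replicas provide and what is needed.*—Let the eigenvalues $u_1,\dots,u_N$ of a unitary matrix $U$ have density proportional to $\prod_{j<k}|u_j-u_k|^\beta$. Put
$$\theta=\beta/2,\qquad L=\theta N,\qquad D(\zeta)=\det(1-\zeta U).$$
Fix energies $\omega_1,\dots,\omega_m$ with ${\rm Re}\,\omega_r>0$, and set $\zeta_r=e^{-\omega_r/L}$. The replica partition function is
$$Z_N(\boldsymbol n;\boldsymbol\omega)=L^{-t}\Big\langle\prod_{r=1}^m|D(\zeta_r)|^{-\beta n_r}\Big\rangle,\qquad n=\sum_r n_r,\quad t=\theta n^2. \tag{1}$$
Positive integers $n_r$ count bosonic replicas. Fermionic replicas correspond to positive integer values of $-\theta n_r$.

The Green functions are $G^\pm(\omega)=\partial^\pm_\omega\log|D(e^{-\omega/L})|^2$, where $\partial^+_\omega=\partial/\partial\omega$ and $\partial^-_\omega=\partial/\partial\bar\omega$. To generate them, one needs the limit of (1) near $\boldsymbol n=0$.

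At positive integers $n_r$, that limit is a σ model with radial measure
$$\prod_{i=1}^n[a_i(1+a_i)]^{\theta-1}da_i\,\prod_{i<j}|a_i-a_j|^{2\theta},\qquad a_i>0. \tag{2}$$
For $\beta=1,2,4$, this is the invariant measure on the orthogonal, unitary or symplectic noncompact Grassmannian.

Move each $a_i$ along a smooth vector field $v(y)$ with $v(0)=0$. This change of variables gives
$$\int\big(\partial_v\Psi+\Psi\,{\rm div}\,v\big)\,d\nu=0 \tag{3}$$
for the measure $\nu$ in (2) and smooth compactly supported $\Psi$. With the notation $Tf=\sum_i f(a_i)$, one has $\partial_v(Tf)=T(vf')$ and
$${\rm div}\,v=\theta\,(T\otimes T)\Big[\frac{v(y)-v(y')}{y-y'}\Big]+(1-\theta)\,T\Big[v'-\frac vy-\frac v{1+y}\Big]. \tag{4}$$
For $v=y^k(1+y)$ these are the Virasoro constraints, and we use that name for all of (3). The replica number enters only through $T1=n$. As in Ref. [9], we keep the constraints and let $n$ be real.

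*Invariant measure at real replica number.*—The Thoma cone $\mathcal C$ consists of triples $x=(a,b,\delta)$, where $a$ and $b$ are nonincreasing sequences of nonnegative numbers and
$$\gamma:=\delta-\sum_i a_i-\theta^{-1}\sum_j b_j\ge0 .$$
In the product topology, the sets $\{\delta\le R\}$ are compact. Let $\rho_x$ be the measure with density $\sum_i\mathbf 1_{[0,a_i]}+\theta^{-1}\sum_j\mathbf 1_{[-b_j,0]}$ plus an atom of mass $\gamma$ at zero. It has mass $\delta$, is supported in $[-\theta\delta,\delta]$, determines $x$, and depends continuously on $x$. Define
$$Tf=nf(0)+\int f'\,d\rho_x,\qquad p_k=T(y^k). \tag{5}$$
Thus $p_0=n$, $p_1=\delta$, and $p_k=\sum a_i^k-\theta^{-1}\sum(-b_j)^k$ for $k\ge2$. The $p_k$ are continuous and separate points.

Our radial space, the same for all $n$, is
$$X=\{x\in\mathcal C:\ \delta>0,\ b_1<1\}.$$
The $a_i$ are noncompact coordinates and the $b_j$ are compact ones. The limit $b_1=1$ corresponds to the zero of the factor $1+a_i$ in (2).

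A *test function* is a smooth function of finitely many $Tf_i$, with $f_i\in C^\infty(\mathbb R)$, whose support is a compact subset of $X$. Test functions are dense in $C_c(X)$. The operator $\partial_v$ acts on them by the chain rule. It differentiates along the flow that moves $a_i$ and $-b_j$ by $v$ and dilates $\gamma$ at the rate $v'(0)$. Equations (3) and (4) therefore make sense on $X$ for every real $n$.

To describe their solution we need Jack functions [19]. A box $(i,j)$ of a partition $\lambda$ has content $c=j-1-\theta(i-1)$. Write $\lambda'$ for the transposed partition and define, with products over boxes,
$$(z)_\lambda=\prod(z+c),\qquad H_\lambda=\prod\big(\lambda_i-j+\theta(\lambda'_j-i)+1\big).$$
Let $H'_\lambda$ be $H_\lambda$ with the final $1$ in each factor replaced by $\theta$. Let $P_\lambda$ be the Jack function with Macdonald's parameter $1/\theta$, and let $Q_\lambda=(H'_\lambda/H_\lambda)P_\lambda$. Both are polynomials in the power sums. We write $P_\lambda(x)$ for the value at $p_k(x)$, and $Q_\lambda[y_k]$ for the value at $p_k=y_k$.

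Put $w_z(\lambda)=(z)_\lambda^2/(H_\lambda H'_\lambda)$. Let $x_L(\lambda)\in\mathcal C$ have coordinates
$$a_i=(\lambda_i-i+\tfrac12)_+/L,\qquad b_j=\theta(\lambda'_j-j+\tfrac12)_+/L,\qquad\delta=|\lambda|/L .$$

We use the following facts [13,14], stated in Ref. [15] as Propositions 1.1 and 1.5, Theorems 1.6 and 1.8, and Remark 1.10. Here and below $z=\theta n$, so that $t=z^2/\theta$. First,
$$\sum_{|\lambda|=k}w_z(\lambda)=(t)_k/k!. \tag{6}$$
Second, the probability measures $M_n^{(k)}=k!\,w_z/(t)_k$, extended to $n=0$ by continuity, form a coherent system. Their images under $x_k$ consequently converge weakly to a probability measure $M_n$ on the simplex $\{\delta=1\}$, with
$$\int P_\lambda\,dM_n=\frac{(z)_\lambda^2}{(t)_{|\lambda|}\,H'_\lambda}. \tag{7}$$
Third, for positive integer $n$, the measure $M_n$ has density proportional to $\prod a_i^{\theta-1}\prod_{i<j}|a_i-a_j|^{2\theta}$ on the face $a_1+\dots+a_n=1$.

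**Theorem 1.** *Let $\beta>0$ and $n\in\mathbb R$. A Radon measure on $X$ satisfies (3), for all test functions and all smooth $v$ with $v(0)=0$, if and only if it is a multiple of*
$$d\nu_n(x)=J(x)\,\delta^{t-1}d\delta\;dM_n(x/\delta), \tag{8}$$
*where*
$$J=e^{(\theta-1)T\log(1+y)}=e^{(\theta-1)\gamma}\prod_i(1+a_i)^{\theta-1}\prod_j(1-b_j)^{1/\theta-1}.$$

*Proof.* Let ${\rm div}_0v$ be (4) without the term $v/(1+y)$. Then ${\rm div}\,v={\rm div}_0v+\partial_v\log J$. On a compact subset of $X$, the coordinate $b_1$ stays away from $1$, so multiplication by $J^{\pm1}$ preserves test functions. Hence $\nu$ satisfies (3) exactly when $\nu^0=\nu/J$ satisfies the *flat* constraints, in which ${\rm div}_0$ replaces ${\rm div}$.

Suppose that $\nu^0$ does. The field $v=y$ generates dilations and has ${\rm div}_0v=t$. If $\Psi$ is a test function, so is $\Psi(e^s\,\cdot)$ for $s\ge0$. Integrating the constraint in $s$ gives
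$$\int\Psi(e^sx)\,d\nu^0=e^{-ts}\int\Psi\,d\nu^0 .$$
Since $X$ contains $\{0<\delta<1/\theta\}$, it follows that $\nu^0$ is the restriction to $X$ of $\delta^{t-1}d\delta\,dM(x/\delta)$, for a finite measure $M$ on the simplex.

Now take $v=y^k$ with $k\geq1$. Then
$$\partial_vp_j=jp_{j+k-1},\qquad{\rm div}_0v=\theta\sum_{i+j=k-1}p_ip_j+(1-\theta)(k-1)p_{k-1}.$$
Take $\Psi=\chi(\delta)P$, where $\chi\in C_c^\infty(0,1/\theta)$ and $P$ is a polynomial in $p_1,p_2,\dots$, homogeneous of degree $d$ when $\deg p_j=j$. Integration by parts in $\delta$ turns the flat constraint into
$$(t+k+d-1)\int p_kP\,dM=\int\big(\partial_vP+P\,{\rm div}_0v\big)\,dM. \tag{9}$$
The integrand on the right has degree $k+d-1$, and the coefficient on the left is positive for $k+d\ge2$. So (9) determines all moments of $M$ from its mass $\int p_1\,dM$. Polynomials are dense in the continuous functions on the simplex, which proves uniqueness.

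For existence, take $M=M_n$. At positive integers $n$, the measure (8) is a multiple of (2), so (9) holds. By (7), both sides of (9) are rational functions of $n$ without real poles. Hence (9) holds for all real $n$.

Reversing the integration by parts gives the flat constraints on $\mathcal C$ for polynomial $v$ and $\Psi=\chi(\delta)P$, with any $\chi\in C_c^\infty(0,\infty)$. An arbitrary test function can be written as $\chi(\delta)\varphi(Tf_1,\dots,Tf_s)$. On the relevant compact sets, approximate $\varphi$ in $C^1$, the $f_i$ in $C^2$, and $v$ in $C^3$ by polynomials, keeping $v(0)=0$. Every term converges uniformly on the support of $\chi(\delta)$, so the constraint passes to the limit. ∎

Uniqueness identifies $\nu_n$ whenever a solution can be written down.

**Corollary.** *Let $n=k_b-k_f/\theta$, with nonnegative integers $k_b,k_f$, not both zero. Suppose that $j\ne\theta i$ for $1\le i\le k_b$ and $1\le j\le k_f$, except possibly at $(i,j)=(k_b,k_f)$. Then $\nu_n$ has $\gamma=0$, exactly $k_b$ noncompact and $k_f$ compact coordinates, and density proportional to*
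$$\frac{\prod_{i<i'}|a_i-a_{i'}|^{2\theta}\prod_{j<j'}|b_j-b_{j'}|^{2/\theta}}{\prod_{i,j}(a_i+b_j)^2}\prod_i[a_i(1+a_i)]^{\theta-1}\prod_j[b_j(1-b_j)]^{1/\theta-1}. \tag{10}$$

*Proof.* Give the points $y=a_i$ the charge $e=1$ and the points $y=-b_j$ the charge $e=-1/\theta$. On this face $Tf=\sum e_sf(y_s)$, and (10) equals
$$\prod_{s<s'}|y_s-y_{s'}|^{2\theta e_se_{s'}}\prod_s|y_s(1+y_s)|^{(\theta-1)e_s}.$$
Both charges satisfy $1-\theta e^2=(1-\theta)e$. The divergence of $\sum v(y_s)\partial_{y_s}$ with respect to this density is therefore (4).

It remains to check that (10) is locally finite on $X$. On a compact set, the largest coordinate is bounded above and away from zero. Order the coordinates by size, and bound each pair factor by the same power of its larger member. If the smallest coordinates comprise $i$ of the $a$'s and $j$ of the $b$'s, their total degree, including differentials, is $\theta(i-j/\theta)^2$. This is positive for every nonempty proper subset. The integrals therefore converge successively, starting from the smallest coordinate. ∎

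The case $k_f=0$ is the bosonic σ model, and $k_b=0$ is the fermionic one. The compact theory thus arises as the unique solution on $X$ of the constraints of the noncompact theory.

*Circular $\beta$ ensemble and bosonic replicas.*—With several energies, the σ model also contains an angular integral. For $\beta=1,2,4$ and positive integers $n_r$, this is the Harish-Chandra–Itzykson–Zuber integral, whose Jack series is
$$F(x)=\sum_\mu\frac{P_\mu(x)\;Q_\mu\big[\sum_rn_r(-\omega_r)^k\big]}{(z)_\mu}. \tag{11}$$
The coefficients are rational in the $n_r$, so the bosonic integers fix them too. Since
$$Q_\mu[n\zeta^k]=\zeta^{|\mu|}(z)_\mu/H_\mu,\qquad\sum_{|\mu|=k}P_\mu/H_\mu=p_1^k/k!,$$
the series reduces to $F=e^{-\omega\delta}$ for one energy.

Call $n$ *nonresonant* if there is $\epsilon_0>0$ such that
$${\rm dist}\big(\theta(n-i),\mathbb Z\big)\ge\epsilon_0/(i+1)^2,\qquad i=0,1,2,\dots$$
By the Borel–Cantelli lemma, almost every real $n$ is nonresonant. For $\beta=2$, every noninteger is.

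**Theorem 2.** *Let $\beta>0$ and ${\rm Re}\,\omega_r>0$. Then*
$$\lim_{N\to\infty}Z_N(\boldsymbol n;\boldsymbol\omega)=Z(\boldsymbol n;\boldsymbol\omega):=\frac1{\Gamma(t)}\int_X|F|^2\,d\nu_n<\infty \tag{12}$$
*in each of the following cases:*

*(a) $m=1$, $n$ is real and nonzero, and $F=e^{-\omega\delta}$;*

*(b) all $n_r$ are positive integers, and (11) is restricted to partitions with at most $n$ rows;*

*(c) the $n_r$ are real and their sum $n$ is nonresonant.*

The proof starts from the Cauchy identity and the orthogonality of Jack functions on the torus [19, Sec. VI.10]:
$$\exp\Big(\theta\sum_k\frac{p_ky_k}k\Big)=\sum_\lambda P_\lambda\,Q_\lambda[y_k],\qquad\big\langle P_\lambda(U)\overline{P_\mu(U)}\big\rangle=\mathbf 1_{\lambda=\mu}\frac{H_\lambda}{H'_\lambda}\,\mathcal N_\lambda .$$
Here $\mathcal N_\lambda=0$ if $\lambda'_1>N$, and otherwise
$$\mathcal N_\lambda=\prod_{(i,j)\in\lambda}\frac{L+c}{L+c+1-\theta}.$$
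For real $n_r$ these identities give
$$Z_N=L^{-t}\sum_\lambda\frac{H_\lambda}{H'_\lambda}\,\Big|Q_\lambda\Big[\sum_rn_r\zeta_r^k\Big]\Big|^2\,\mathcal N_\lambda. \tag{13}$$

Below, $C$ denotes constants independent of $N$ and of the partitions. If $\theta\le1$, then $\mathcal N_\lambda\le1$. If $\theta>1$, a box in row $i$ contributes a factor of at most $1+(\theta-1)/(\theta(N-i)+1)$. A column of length $l\le N$ therefore contributes at most
$$e^{2l/N}\quad(l\le N/2),\qquad\quad C\Big(\frac N{N-l+1}\Big)^{1-1/\theta}\quad(l\le N). \tag{14}$$
The bound on a single box increases with $i$. Averaging its logarithm over $i\le N$ shows that, for all $\theta$ and $N\ge2$,
$$\mathcal N_\lambda\le\exp\big(C|\lambda|\,N^{-1}\log N\big). \tag{15}$$

Three ingredients take (13) to its limit: (i) convergence of the radial measure, (ii) convergence of the angular factor, and (iii) a bound that removes large partitions.

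(i) For nonempty $\lambda$ put
$$\hat w(\lambda)=\frac{\Gamma(t+|\lambda|)}{|\lambda|!}M_n^{(|\lambda|)}(\lambda).$$
This equals $\Gamma(t)w_z(\lambda)$ for $n\neq0$, and $\lim_{z\to0}w_z(\lambda)/t$ for $n=0$.

**Lemma 1.** *Let $n\in\mathbb R$ and $0<\epsilon<R$. Suppose that the functions $g_N(\lambda)$ are uniformly bounded for $|\lambda|\le RL$, and that $g_N(\lambda)\to g(x)$ whenever $x_L(\lambda)\to x$, with $g$ continuous. Then*
$$L^{-t}\sum_{\epsilon L\le|\lambda|\le RL}\hat w(\lambda)\,g_N(\lambda)\,\mathcal N_\lambda\;\longrightarrow\;\int_{\epsilon\le\delta\le R}g\,d\nu_n .$$

*Proof.* Since $\Gamma(t+k)/k!\sim k^{t-1}$, the images of $L^{-t}\hat w$ under $x_L$ converge weakly to $\delta^{t-1}d\delta\,dM_n$ on $\{\epsilon\le\delta\le R\}$.

Suppose that $x_L(\lambda)\to x$, and place mass $1/L$ at $c/L$ for each box. The resulting measures have uniformly bounded supports and converge to $\rho_x$. Indeed, the first $s$ rows and columns give the corresponding intervals, and all other boxes have $|c|/L\le C/s$.

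If $b_1<1$, it follows that
$$\log\mathcal N_\lambda\to(\theta-1)\int\frac{d\rho_x}{1+y}=\log J(x).$$
If $b_1>1$, then $\mathcal N_\lambda=0$ eventually. The set $b_1=1$ is null, because it meets each ray at most once.

It thus suffices to prove that $\mathcal N_\lambda$ is uniformly integrable. This needs an argument only for $\theta>1$. Delete the first column of $\lambda$, of length $l$, and call the remainder $\mu$. Its hooks are unchanged and its contents drop by one. Hence
$$w_z(\lambda)\le w_z(1^l)\,w_{z+1}(\mu),$$
where
$$w_z(1^l)=\frac{(-z/\theta)_l^2}{(1/\theta)_l\,l!}\le C\,l^{-1-[(z+1)^2-z^2]/\theta}.$$
At $z=0$, both bounds also hold for the limit of $w_z/t$.

Suppose that exactly $s\ge1$ columns are longer than $N/2$, so that $s\le2\theta R$. Fix their lengths $l_1,\dots,l_s$ and delete them in turn. By (6), the sum of $w_{z+s}$ over the remainders is at most $CN^{(z+s)^2/\theta}$. The exponents telescope, so these partitions have total weight $\sum\hat w\le CN^{t-s}$.

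Choose $q>1$ with $q(1-1/\theta)<1$. By (14), the contribution of all partitions with $s$ long columns to $L^{-t}\sum\hat w\,\mathcal N_\lambda^q$ is at most
$$C\Big[\frac1N\sum_{l\le N}\Big(\frac N{N-l+1}\Big)^{q(1-1/\theta)}\Big]^s\le C.$$
For $s=0$, the factor $\mathcal N_\lambda$ is bounded. This proves uniform integrability. ∎

(ii) We use the shifted Jack functions $P^*_\mu(\lambda)$ of Okounkov and Olshanski [20]. They are nonnegative and vanish unless $\mu\subset\lambda$. They are polynomials in
$$p_k^*=\sum_{(i,j)\in\lambda}\big[(j-\theta i)^k-(j-1-\theta i)^k\big],$$
with top-degree part $P_\mu$. The binomial formula of Ref. [20] reads
$$Q_\lambda\Big[\sum_rn_r\zeta_r^k\Big]=\frac{(z)_\lambda}{H_\lambda}F_N(\lambda),\qquad F_N(\lambda)=\sum_\mu\frac{P^*_\mu(\lambda)\,Q_\mu\big[\sum_rn_r(\zeta_r-1)^k\big]}{(z)_\mu}. \tag{16}$$
It is stated there for integer multiplicities $n_r$. Both sides are polynomials in the $n_r$, so it holds for real ones. Taking $m=1$ gives
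$$\sum_{|\mu|=k}P^*_\mu(\lambda)/H_\mu=\binom{|\lambda|}k. \tag{17}$$
In case (a) we read $F_N=\zeta^{|\lambda|}$. In case (b) we restrict $\mu$ to at most $n$ rows.

**Lemma 2.** *In the cases of Theorem 2, the series (11) converges absolutely and locally uniformly on $\mathcal C$. Moreover, $|F_N(\lambda)|\le e^{C|\lambda|/L}$, and $F_N(\lambda)\to F(x)$ whenever $x_L(\lambda)\to x$.*

*Proof.* Case (a) is immediate. For the other cases, we claim that
$$\big|H_\mu Q_\mu[y_k]\big|\le C^{|\mu|}\,|(z)_\mu| \tag{18}$$
whenever $y_k=\sum_rn_r\xi_r^k$ with bounded $\xi_r$.

Apply this with $\xi_r=L(\zeta_r-1)\to-\omega_r$. By (17), the terms of $F_N$ with $|\mu|=k$ sum in absolute value to at most $(C|\lambda|/L)^k/k!$. Since $P_\mu\ge0$ on $\mathcal C$ [14], the corresponding bound for (11) is $(C\delta)^k/k!$. Also $L^{-k}p_k^*\to p_k(x)$, by the convergence of contents shown in Lemma 1. Hence $L^{-|\mu|}P^*_\mu(\lambda)\to P_\mu(x)$, and the lemma follows by dominated convergence.

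In case (b), the claim (18) holds because Jack polynomials have nonnegative coefficients. In case (c), the Cauchy identity gives
$$\sum_\mu\frac{H_\mu}{H'_\mu}\big|Q_\mu[y_k]\big|^2s^{|\mu|}=\exp\Big(\theta\sum_k\frac{|y_k|^2s^k}k\Big)\le C$$
for small $s>0$. It therefore suffices to prove $H_\mu H'_\mu\le C^k(z)_\mu^2$, where $k=|\mu|$.

Each factor of $H_\mu$ or $H'_\mu$ is at most
$$C(\mu_i+\mu'_j)\le C(i+j)\,\frac{\mu_i}j\,\frac{\mu'_j}i .$$
Since $l^l/l!\le e^l$, both products are at most $C^k\prod(i+j)$. It remains to show that $\prod(i+j)/|z+c|\le C^k$.

Outside the sector $\theta i/2\le j\le2\theta i$, each of these ratios is bounded by a constant. A box of $\mu$ has $ij\le k$, so inside the sector $i,j\le S:=C\sqrt k$. Order the sector boxes of one row by increasing $|z+c|$. The first value is at least $\epsilon_0/S^2$, by nonresonance. The later ones are at least $\tfrac12,\tfrac22,\tfrac32,\dots$. The row thus contributes at most $CS^3e^{4S}$, and all $S$ rows contribute at most $C^k$. ∎

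(iii) For the last ingredient we return to the random matrix. Let $\alpha_0,\alpha_1,\dots$ be independent points of the unit disc, where $\alpha_k$ has density proportional to $(1-|\alpha|^2)^{\kappa-1}$ with $\kappa=\theta(k+1)$. Let $\eta$ be independent of them and uniform on the circle. Set $\Phi_0=\Phi^*_0=1$ and
$$\Phi_{k+1}=\zeta\Phi_k-\bar\alpha_k\Phi_k^*,\qquad\Phi^*_{k+1}=\Phi_k^*-\alpha_k\zeta\Phi_k .$$
Then $|\Phi_k|\le|\Phi_k^*|$ for $|\zeta|\le1$, with equality on the circle. The polynomial $D$ has the same law as $\Phi^*_{N-1}-\eta\zeta\Phi_{N-1}$ [21], and we identify the two.

Running the recursion backwards gives, for $0\le j\le N-1$,
$$D=A_j\,(\Phi_j^*-\zeta f_j\Phi_j). \tag{19}$$
Here $A_{N-1}=1$, $f_{N-1}=\eta$, and
$$A_j=A_{j+1}(1+\bar\alpha_j\zeta f_{j+1}),\qquad f_j=\frac{\alpha_j+\zeta f_{j+1}}{1+\bar\alpha_j\zeta f_{j+1}}.$$
The pair $(A_j,f_j)$ is independent of $(\Phi_j,\Phi_j^*)$. With $Y_k=(1-|\alpha_k|^2)/|1+\bar\alpha_k\zeta f_{k+1}|^2$, iteration of $1-|f_k|^2=Y_k(1-|\zeta f_{k+1}|^2)$ yields
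$$1-|f_j|^2=(1-|\zeta|^2)\sum_{k=j}^{N-2}|\zeta|^{2(k-j)}\,Y_j\cdots Y_k. \tag{20}$$

For real $q$, the function $|1+w|^{2q}$ is subharmonic in the disc. Its average over a circle therefore grows with the radius. Together with Gauss's hypergeometric sum, this gives, for averages over $\alpha_k$ alone,
$$\big\langle|1+\bar\alpha_k\zeta f_{k+1}|^{2q}\big\rangle\le\big\langle|1-\alpha_k|^{2q}\big\rangle=\frac{\Gamma(\kappa+1)\Gamma(\kappa+1+2q)}{\Gamma(\kappa+1+q)^2}=1+\frac{q^2}\kappa+O(\kappa^{-2}), \tag{21}$$
$$\big\langle Y_k^{-|q|}\big\rangle\le\frac{\Gamma(\kappa-|q|)\Gamma(\kappa+1+|q|)}{\Gamma(\kappa)\Gamma(\kappa+1)}=1+\frac{q^2+|q|}\kappa+O(\kappa^{-2}).$$
Both hold for bounded $q$ with $|q|\le\kappa/2$.

Now let $\zeta=e^{-\omega/L}$, with $\omega$ in a compact subset of the right half-plane. Integrate over $\alpha_j,\alpha_{j+1},\dots$ in this order, and apply convexity of $s^{-|q|}$ to the sum (20). For $j\le N-2$ and bounded $q$ with $|q|\le\theta(j+1)/2$, we obtain
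$$\begin{aligned}\big\langle|A_j|^{2q}\big\rangle&\le C\Big(\frac N{j+1}\Big)^{q^2/\theta},\\ \big\langle(1-|f_j|)^{-|q|}\big\rangle&\le C\Big(\frac N{j+1}\Big)^{(q^2+|q|)/\theta}\Big(\frac N{N-j}\Big)^{|q|}.\end{aligned} \tag{22}$$

**Lemma 3.** *For all real $n_r$ and ${\rm Re}\,\omega_r>0$, one has $\sup_NZ_N<\infty$.*

*Proof.* Take $N$ large and $j=\lfloor N/2\rfloor$. By (19), the ratio $|D|/|A_j\Phi_j^*|$ lies between $1-|f_j|$ and $2$. Independence, Hölder's inequality and (22) give
$$L^tZ_N\le C\Big\langle\prod_r|\Phi_j^*(\zeta_r)|^{-\beta n_r}\Big\rangle .$$

Build the polynomial $D$ of a larger size $N'$ from the same $\alpha_k$. By rotation invariance, the conditional mean of $\log|D|$ given $\alpha_0,\dots,\alpha_{j-1}$ is $\log|\Phi_j^*|$. Jensen's inequality then bounds the last average by the sum in (13) at size $N'$, with the same $\zeta_r$.

Let $N'\to\infty$. By (15) and the Cauchy identity, the upper limit of that sum is at most
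$$\prod_{r,s}(1-\zeta_r\bar\zeta_s)^{-\theta n_rn_s}\le CL^t.\qquad∎$$

*Proof of Theorem 2.* By (13) and (16),
$$Z_N=L^{-t}\sum_\lambda w_z(\lambda)\,|F_N(\lambda)|^2\,\mathcal N_\lambda .$$
By Lemmas 1 and 2, the terms with $\epsilon L\le|\lambda|\le RL$ converge to the corresponding part of the integral (12).

For small $\epsilon$ and $|\lambda|<\epsilon L$, both $F_N$ and $\mathcal N_\lambda$ are bounded. By (6), these terms contribute $O(\epsilon^t)$ in the limit, and $t>0$.

Finally, choose $0<s<\min_r{\rm Re}\,\omega_r$. Replacing every $\omega_r$ by $\omega_r-s$ multiplies each term of (13) by $e^{2s|\lambda|/L}$. By Lemma 3, the terms with $|\lambda|>RL$ therefore contribute at most $Ce^{-2sR}$. Letting $\epsilon\to0$ and $R\to\infty$ proves (12). ∎

*Replica limit and supersymmetry.*—We now pass to $n=0$.

**Theorem 3.** *Let $\beta>0$ and ${\rm Re}\,\omega_r>0$. The σ model partition function (12), taken at small real $\boldsymbol n$ with nonresonant sum, extends uniquely to a holomorphic function near $0\in\mathbb C^m$. For every $m$ and every choice of signs,*
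$$\lim_{N\to\infty}\Big\langle\prod_{r=1}^mG^{\pm}(\omega_r)\Big\rangle=(-\theta)^{-m}\,\partial^\pm_{\omega_1}\cdots\partial^\pm_{\omega_m}\Big[\partial_{n_1}\cdots\partial_{n_m}Z\Big]_{\boldsymbol n=0}. \tag{23}$$
*Moreover, for every $\varphi\in C_c(0,\infty)$,*
$$\lim_{N\to\infty}\frac1{N^2}\sum_k\varphi\Big(\frac kN\Big)\big\langle|{\rm Tr}\,U^k|^2\big\rangle=\theta\int_X\delta^2\,\varphi(\theta\delta)\,d\nu_0. \tag{24}$$

*Proof.* Put $q_r=-\theta n_r$ and $q=\sum q_r$, so that $t=q^2/\theta$. We first show that $Z_N$ is bounded for complex $q_r$ with $\sum|q_r|\le\sigma$, where $\sigma>0$ depends only on $\beta$. The bound will be uniform in $N$ and locally uniform in $\boldsymbol\omega$.

Interpolate between $D_0(\zeta)=D(\zeta)$ and $D_N(\zeta)=D(1)$ by setting
$$D_j(\zeta)=A_j(\zeta)\big[\Phi^*_j(1)-\zeta f_j(\zeta)\Phi_j(1)\big],\qquad0\le j\le N-1.$$
The recursions show that $D_{j+1}$ is the same expression with $\zeta f_j$ replaced by $f_j$.

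Multiplying $\eta$ and all $\alpha_k$ with $k\ge j$ by a common phase preserves their law, fixes $A_j$, and rotates $f_j$. The phase $\Phi_j(1)/\Phi^*_j(1)$ may therefore be replaced by an independent uniform phase $u$. The difference between the averages of $\prod_r|D_j(\zeta_r)|^{2q_r}$ and $\prod_r|D_{j+1}(\zeta_r)|^{2q_r}$ is thus
$$\Delta_j=\big\langle|\Phi_j^*(1)|^{2q}\big\rangle\,\Big\langle\big(h(1)-h(0)\big)\prod_r|A_j(\zeta_r)|^{2q_r}\Big\rangle,$$
where $h(s)$ is the average over $u$ of
$$\prod_r\big|1-u\,e^{-s\omega_r/L}f_j(\zeta_r)\big|^{2q_r}.$$

The first factor of $\Delta_j$ is the product, over $k<j$, of the gamma quotients in (21). That evaluation remains valid for small complex $q$. The modulus of this factor is therefore at most $C(j+1)^{{\rm Re}\,t}$. In the same way, $|\langle|D(1)|^{2q}\rangle|\le CN^{{\rm Re}\,t}$.

The average of $|1-uw|^{-1-2\sigma}$ over $u$ is at most $C(1-|w|)^{-2\sigma}$. Consequently
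$$|h'(s)|\le\frac CN\sum_r\big(1-|e^{-s\omega_r/L}f_j(\zeta_r)|\big)^{-2\sigma}.$$
For $j\le N-2$, use the Cauchy–Schwarz inequality, the estimate
$$\prod_r|A_j(\zeta_r)|^{4{\rm Re}\,q_r}\le\sum_r\big(|A_j(\zeta_r)|^{4\sigma}+|A_j(\zeta_r)|^{-4\sigma}\big),$$
and (22). If $\sigma\le\min(\theta/8,1/4)$, they give
$$|L^{-t}\Delta_j|\le\frac CN\Big(\frac N{j+1}\Big)^{(11\sigma^2+2\sigma)/\theta}\Big(\frac N{N-j}\Big)^{2\sigma}.$$
For $j=N-1$, the same bound follows by integrating $|h'(s)|\le CN^{-1}(N/s)^{2\sigma}$. Choose $\sigma$ so that both exponents are at most $1/2$. The sum over $j$ is then bounded, and so is $Z_N$.

The functions $Z_N$ thus form a normal family near $\boldsymbol n=0$. By Theorem 2 they converge on a dense set of real points. They therefore converge on a complex neighbourhood of zero, together with their derivatives in $\boldsymbol n$, to the required extension.

By (1),
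$$\big[\partial_{n_1}\cdots\partial_{n_m}Z_N\big]_{\boldsymbol n=0}=(-\theta)^m\Big\langle\prod_r\log|D(\zeta_r)|^2\Big\rangle+\cdots,$$
where each omitted term comes from differentiating $L^{-t}$ and is independent of at least one energy. The whole expression is harmonic in each $\omega_r$, locally bounded uniformly in $N$, and convergent. By Poisson's formula, its derivatives in the energies converge as well. Differentiating once in every energy removes the omitted terms and proves (23).

For (24), take $m=1$ and compare the coefficients of $n^2|\zeta|^{2k}$ in $L^tZ_N$, as given by (1) and (13). This yields
$$\big\langle|{\rm Tr}\,U^k|^2\big\rangle=\frac{k^2}\theta\sum_{|\lambda|=k}\hat w(\lambda)\,\mathcal N_\lambda,$$
with $\hat w$ taken at $n=0$. Lemma 1 completes the proof. ∎

Equation (24) says that the spectral form factor, understood as a weak limit, is
$$K_\beta(\tau)=\frac{2\tau}\beta\int J\Big(\frac{2\tau}\beta\,x\Big)\,dM_0(x) \tag{25}$$
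for every $\beta>0$, where $J$ is set to zero for $b_1\ge1$.

If $\beta/2=k_f/k_b$ in lowest terms, the Corollary identifies $\nu_0$ with (10), and (24) becomes Ha's formula [11]. For $\beta=1,2,4$, the pairs $(k_b,k_f)=(2,1),(1,1),(1,2)$ give Efetov's radial integrals [4]. In particular, $\beta=2$ gives $d\nu_0=da\,db/(a+b)^2$ and $K_2(\tau)=\min(\tau,1)$. For irrational $\beta$ there is no such pair, but (25) still holds, with $M_0$ determined by the explicit moments (7).

The bosonic, fermionic and supersymmetric σ models of the Wigner–Dyson classes are thus members of one family of positive measures. Once the radial space $X$ is fixed, the bosonic theory determines the whole family, and its replica limit is exact for the circular ensemble at every $\beta>0$. The conjecture of Ref. [9] extends further. The present proof does not cover hard-edge ensembles, including the chiral example of that paper, or σ models in positive dimension.
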